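# RELATIVE CONTINUITY OF CONVEX FUNCTIONS AND TRANSFINITE CYCLIC MONOTONICITY OF A SELECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $A$ be a maximal monotone operator of type (NI) on a Banach space (for instance, a convex subdifferential, or any maximal monotone operator on a reflexive space), and let $s$ be an arbitrary selection of $A$. It is proved that $A$ is the subdifferential of a lower semicontinuous convex function with continuous restriction to $\operatorname{dom}A$ if and only if $s$ satisfies the cyclic inequality along all continuous cycles indexed by countable ordinals. Ordinary sequences suffice for selections of least norm, and for all selections in finite dimensions. In an infinite-dimensional space no fixed countable ordinal suffices for all selections.

## 1 Introduction

Let $f$ be a proper lower semicontinuous (lsc) convex function on a Banach space $X$. Its subdifferential $\partial f$ is cyclically monotone, and by Rockafellar's theorem ([10]) this property singles out the subdifferentials among the maximal monotone operators. Daniilidis ([3]) introduced σ-cyclic monotonicity, in which finite cycles are replaced by sequences converging to their first term. Benoist and Daniilidis ([1, Theorem 4]) then proved that $\partial f$ has this property exactly when $f|_{\operatorname{dom}\partial f}$ is continuous.

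In that theorem the function $f$ is given in advance, and the inequality is required of all subgradients along all convergent sequences. Its proof offers no control over which subgradients are used. For other questions, less information is known to suffice. In a Hilbert space, a maximal monotone operator is determined by its selection of least norm, and is cyclically monotone if this selection is ([2, Chapter II]). Related determination theorems for convex functions bounded below appear in [8] and [13]. These results do not deal with continuity or with arbitrary selections.

We prove here that *any one selection* decides both whether $f$ exists and whether it is relatively continuous. Let $A$ be maximal monotone of type (NI), and let $s(x)\in A(x)$ be chosen in any way for $x\in\operatorname{dom}A$. Then $A=\partial f$ with $f|_{\operatorname{dom}\partial f}$ continuous if and only if $s$ is $\alpha$-cyclically monotone for every countable ordinal $\alpha$ (Theorem 8). The case $\alpha=\omega$ of this notion is σ-cyclic monotonicity. That case alone suffices if $\dim X<\infty$, or if $s$ satisfies a boundedness condition met by every selection of least norm. For such a selection of $\partial f$, every $x_0\in\operatorname{dom}\partial f$ and every $\varepsilon>0$, we also obtain the size of the discontinuity:
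$$\limsup_{\operatorname{dom}f\ni x\to x_0}f(x)-f(x_0)=\sup\ \limsup_{n\to\infty}\sum_{i=0}^n\langle s(x_i),x_{i+1}-x_i\rangle .$$
The supremum is over the sequences in $\operatorname{dom}\partial f$ with $x_i\to x_0$ and $\sum_i\|x_{i+1}-x_i\|\le\varepsilon$. For general selections the ordinals cannot be avoided. In every infinite-dimensional Banach space, each countable ordinal $\omega^\beta$, $\beta\ge1$, is the first order at which some selection of one fixed subdifferential violates the inequality (Theorem 9).

Section 2 contains the definitions. In Section 3 we replace the local representation formula of [1] by one that uses a prescribed selection along chains of almost minimal length. Section 4 gives the characterizations, first at a point and then globally, and ends with the comparison of the different orders.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and both carry their norm topologies. An operator $A:X\rightrightarrows X^*$ is identified with its graph. A *selection* of $A$ is a map $s:\operatorname{dom}A\to X^*$ with $s(x)\in A(x)$ for all $x$. No measurability is assumed.

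The letter $f$ always denotes a proper lsc convex function. For $z\in\overline{\operatorname{dom}f}$ we put
$$\bar f(z)=\inf_{\delta>0}\ \sup\{f(x):x\in\operatorname{dom}f,\ \|x-z\|<\delta\}\ \ge f(z).$$
Recall that every $x\in\operatorname{dom}f$ is the limit of points $y_n\in\operatorname{dom}\partial f$ with $f(y_n)\to f(x)$. (Subtract an affine minorant and apply Ekeland's principle at $x$ with constant $n$.) By this graphical density, $\operatorname{dom}f$ may be replaced by $\operatorname{dom}\partial f$ in the definition of $\bar f$. Hence each of $f|_{\operatorname{dom}f}$ and $f|_{\operatorname{dom}\partial f}$ is continuous at a point $z$ of its domain exactly when $\bar f(z)=f(z)$.

A maximal monotone operator $A$ is *of type (NI)* if
$$\inf_{(x,x^*)\in A}\langle y^{**}-x,y^*-x^*\rangle\le0\qquad\text{for all }(y^{**},y^*)\in X^{**}\times X^*.$$
This is automatic if $X$ is reflexive. It holds for $A=\partial f$ in every Banach space ([5]; see also [12]). We use it only through the following consequence of [7, Theorem 3.6], applied to $\lambda^{-1}A$. For all $(z,z^*)\in X\times X^*$ and $\lambda,\eta>0$, there is $(z+e,z^*+e^*)\in A$ with
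$$\lambda\|e\|^2+\lambda^{-1}\|e^*\|^2+2\langle e^*,e\rangle\le\eta. \tag{1}$$
For $\lambda=1$ this is the quasidensity of [12].

**Definition 1** Let $D\subset X$, let $s:D\to X^*$, and let $\alpha\ge1$ be a countable ordinal.

(i) A *chain of order* $\alpha$ from $x_0$ to $x_\alpha$ is a family $(x_\xi)_{\xi\le\alpha}$ in $X$ such that $x_\xi\in D$ for $\xi<\alpha$, and $x_\tau=\lim_{\xi\uparrow\tau}x_\xi$ for every limit ordinal $\tau\le\alpha$. Its *length* is $\sum_{\xi<\alpha}\|x_{\xi+1}-x_\xi\|$. It is a *cycle* at $x_0$ if $x_\alpha=x_0$.

(ii) The *sum* of the chain is $S_\alpha\in[-\infty,+\infty]$, where
$$S_0=0,\qquad S_{\xi+1}=S_\xi+\langle s(x_\xi),x_{\xi+1}-x_\xi\rangle,\qquad S_\tau=\limsup_{\xi\uparrow\tau}S_\xi\quad(\tau\text{ a limit}).$$

(iii) The map $s$ is *$\alpha$-cyclically monotone* if every cycle of order at most $\alpha$ has nonpositive sum.

The notions of [1] read as follows. The map $s$ is *σ-cyclically monotone at* $z$ if all cycles of order $\omega$ at $z$ have nonpositive sum. It is *strongly cyclically monotone at* $z$ if for each $\varepsilon>0$ there is $\delta>0$ such that all chains of order $\omega$ that start within distance $\delta$ of $z$ and end at $z$ have sum at most $\varepsilon$. A finite cycle can be prolonged by a constant sequence, so σ-cyclic monotonicity at all points is the same as $\omega$-cyclic monotonicity.

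Finitely many chains placed end to end form a chain. Their lengths add, and so do their sums when these are real. By induction, the distance from the initial point of a chain to any of its points is at most its length. Consequently, if $C_n$ is a chain from $z_n$ to $z_{n+1}$, if $z_n\to z$, and if the lengths are summable, then $C_0,C_1,\dots$ followed by $z$ is a chain. If the sums $S(C_n)$ are real, its sum is at least $\limsup_n\sum_{i\le n}S(C_i)$.

Suppose that $s$ is a selection of $\partial f$. The *loss* of a step between two points of $\operatorname{dom}\partial f$ is
$$\Lambda_\xi=f(x_{\xi+1})-f(x_\xi)-\langle s(x_\xi),x_{\xi+1}-x_\xi\rangle\ge0 .$$
If $x_\beta\in\operatorname{dom}\partial f$ and $f(x_\tau)=\lim_{\xi\uparrow\tau}f(x_\xi)$ at every limit ordinal $\tau\le\beta$, transfinite induction gives
$$S_\beta=f(x_\beta)-f(x_0)-\sum_{\xi<\beta}\Lambda_\xi. \tag{2}$$

**Definition 2** A selection $s$ of $A$ is *tame* if the map $(x,x^*)\mapsto s(x)$ is locally bounded on the graph of $A$.

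This holds whenever $\|s(x)\|\le\Phi(\operatorname{dist}(0,A(x)))$ for some nondecreasing real function $\Phi$. The values of a maximal monotone operator are weak\* closed, so it has a selection of least norm, and this selection is tame. Thus the existence of a tame selection puts no restriction on $f$. In this it differs from the local boundedness on $\operatorname{dom}f$ considered in [1, Proposition 13], which forces relative continuity.

## 3 Representation by means of a selection

An *admissible curve* in $A$ is a continuous map $(\gamma,\gamma^*):[0,1]\to A$ such that $\gamma$ is an indefinite integral of a Bochner integrable function $\dot\gamma$. If $A=\partial f$, then
$$\int_0^1\langle\gamma^*,\dot\gamma\rangle\,dt=f(\gamma(1))-f(\gamma(0)). \tag{3}$$
Indeed, the right-hand side lies between the left and right Riemann–Stieltjes sums of any partition. Both sums tend to the integral, because $\gamma^*$ is uniformly continuous.

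Veselý ([14]) proved that $\operatorname{dom}\partial f$ is pathwise connected; see also [4]. We need curves along which one can integrate, and we construct them by repeated bisection.

**Lemma 3** *Let $A$ be maximal monotone of type (NI), let $(a,a^*),(b,b^*)\in A$, and let $\varepsilon>0$. There is an admissible curve in $A$ from $(a,a^*)$ to $(b,b^*)$ with*
$$\int_0^1\|\dot\gamma\|\,dt\le\|b-a\|+\varepsilon,\qquad\int_0^1\langle\gamma^*,\dot\gamma\rangle\,dt\ge\langle a^*,b-a\rangle-\varepsilon .$$

**Proof.** Call an ordered pair of points $(u,u^*),(w,w^*)$ of $A$ a *link*. Its *gap* is $d=\langle w^*-u^*,w-u\rangle\ge0$, and its *value* is $\langle u^*,w-u\rangle$. Apply (1) at the midpoint to obtain
$$(m,m^*)=\Big(\frac{u+w}2+e,\ \frac{u^*+w^*}2+e^*\Big)\in A .$$
This point splits the link into two. Their gaps $d',d''$ satisfy $d'+d''=d/2+2\langle e^*,e\rangle$, so
$$d'+d''+\lambda\|e\|^2+\lambda^{-1}\|e^*\|^2\le d/2+\eta. \tag{4}$$
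The total value changes by
$$\langle m^*-u^*,w-m\rangle=d'-\langle w^*-u^*,e\rangle-2\langle e^*,e\rangle\ge-\|w^*-u^*\|\,\|e\|-\eta. \tag{5}$$

Put $\theta=\varepsilon/7$ and fix $C>\langle b^*-a^*,b-a\rangle$. Starting from the segment joining $(a,a^*)$ to $(b,b^*)$, we construct piecewise affine maps $(\gamma_k,\gamma_k^*)$ on $[0,1]$ whose nodes, at the parameters $j2^{-k}$, lie in $A$. Let $G_k$ and $L_k$ be the total gap and total value of the $2^k$ links, and let $M_k=\|\gamma_k^*\|_\infty$.

Assume that $G_k<C2^{-k}$, as is true for $k=0$. Given a number $\rho_k>0$, to be specified below, split every link using $\lambda=C/\rho_k^2$ and an $\eta$ so small that
$$G_k/2+2^k\eta<C2^{-k-1},\qquad 2^k\eta\le\theta2^{-k-1}.$$
Summing (4) gives $G_{k+1}<C2^{-k-1}$. It also shows that the displacements $(e_j,e_j^*)$ of the midpoints satisfy $\sum_j\|e_j\|^2\le2^{-k}\rho_k^2$ and $\|e_j^*\|\le C2^{-k/2}/\rho_k$. By the Cauchy–Schwarz inequality, $\sum_j\|e_j\|\le\rho_k$. Together with (5), this yields
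$$\|\dot\gamma_{k+1}-\dot\gamma_k\|_{L^1}\le2\rho_k,\qquad\|\gamma^*_{k+1}-\gamma^*_k\|_\infty\le\frac{C2^{-k/2}}{\rho_k},\qquad L_{k+1}\ge L_k-2M_k\rho_k-\theta2^{-k-1}. \tag{6}$$

Fix $N\ge1$ with $49C2^{-N/2}\le\theta$, and choose successively
$$\rho_k=\frac{\theta}{N(1+M_k)}\quad(k<N),\qquad\rho_{N+i}=\frac{\theta\,2^{-i/4}}{7(1+M_N)}\quad(i\ge0).$$
Since $\sum_{i\ge0}2^{-i/4}<7$, we have
$$\sum_{k\ge N}\rho_k\le7\rho_N,\qquad\sum_{k\ge N}\|\gamma^*_{k+1}-\gamma^*_k\|_\infty\le7C2^{-N/2}/\rho_N .$$
It follows that
$$\sum_{k\ge0}(1+M_k)\rho_k\le\theta+7(1+M_N)\rho_N+49C2^{-N/2}\le3\theta .$$
Thus $\dot\gamma_k$ converges in $L^1$, and $(\gamma_k,\gamma_k^*)$ converges uniformly. The limit $(\gamma,\gamma^*)$ lies in $A$ at all dyadic parameters. Since $A$ is closed, it is an admissible curve in $A$. By (6), $\int\|\dot\gamma\|\le\|b-a\|+6\theta$ and $L_k\ge\langle a^*,b-a\rangle-7\theta$ for all $k$. Finally, $\int\langle\gamma_k^*,\dot\gamma_k\rangle=L_k+G_k/2$, and we let $k\to\infty$. $\square$

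The next proof combines three classical devices: the two-sided argument behind the convex chain rule ([2, Lemme 3.3]), a major function in the manner of de la Vallée Poussin, and Lebesgue's chains of intervals ([6]).

**Lemma 4** *Let $s$ be a selection of a monotone operator $A$, let $(\gamma,\gamma^*)$ be an admissible curve in $A$, and let $\varepsilon>0$. There are a countable ordinal $\alpha$ and a strictly increasing family $(t_\xi)_{\xi\le\alpha}$ from $0$ to $1$, continuous at limit ordinals, such that the chain $(\gamma(t_\xi))_{\xi\le\alpha}$ satisfies*
$$\Big|S_\alpha-\int_0^1\langle\gamma^*,\dot\gamma\rangle\,dt\Big|\le\varepsilon .$$
*If $s\circ\gamma$ is bounded, $\alpha$ can be taken finite.*

**Proof.** Put $\theta=\varepsilon/3$ and $I(t)=\int_0^t\langle\gamma^*,\dot\gamma\rangle$. For $t<t'$ let
$$E(t,t')=I(t')-I(t)-\langle s(\gamma(t)),\gamma(t')-\gamma(t)\rangle .$$
Then
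$$|E(t,t')|\le\big(\|\gamma^*\|_\infty+\|s(\gamma(t))\|\big)\int_t^{t'}\|\dot\gamma\|. \tag{7}$$
Outside a null set $Z\supset\{0,1\}$, the maps $\gamma$ and $I$ are differentiable, with derivatives $\dot\gamma$ and $\langle\gamma^*,\dot\gamma\rangle$. Let $t\notin Z$. By monotonicity,
$$\langle\gamma^*(t')-s(\gamma(t)),\gamma(t')-\gamma(t)\rangle\ge0\qquad\text{for all }t'.$$
Dividing by $t'-t$ and letting $t'$ tend to $t$ from each side, we get $\langle\gamma^*(t)-s(\gamma(t)),\dot\gamma(t)\rangle=0$. Hence $E(t,t')=o(t'-t)$.

For $n\ge1$ choose relatively open sets $U_n\supset Z$ in $[0,1]$ with $\int_{U_n}\|\dot\gamma\|\le\theta2^{-n}$, and put
$$\psi(t)=\theta t+\sum_{n\ge1}\int_{U_n\cap[0,t]}\|\dot\gamma\| .$$
This function is continuous and increasing, and $\psi(1)\le2\theta$. For *every* $t\in[0,1)$ there is $t'\in(t,1]$ with
$$|E(t,t')|\le\psi(t')-\psi(t). \tag{8}$$
For $t\notin Z$ this follows from the preceding paragraph. For $t\in Z$, take $n\ge\|\gamma^*\|_\infty+\|s(\gamma(t))\|$, choose $t'$ with $[t,t']\subset U_1\cap\dots\cap U_n$, and use (7).

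Start with $t_0=0$. As long as $t_\xi<1$, obtain $t_{\xi+1}$ from (8), and take suprema at limit ordinals. A strictly increasing well-ordered family of reals is countable, so $t_\alpha=1$ for some countable $\alpha$. By induction,
$$|S_\xi-I(t_\xi)|\le\psi(t_\xi)\qquad(\xi\le\alpha).$$
The successor step is (8), and the limit step uses the continuity of $I$ and $\psi$. This proves the first assertion.

Now suppose that $M=\|\gamma^*\|_\infty+\sup\|s\circ\gamma\|$ is finite. The countably many intervals $[t_\xi,t_{\xi+1})$ partition $[0,1)$. Keep finitely many of them, so that the remaining set $R$ satisfies $M\int_R\|\dot\gamma\|\le\theta$. Their endpoints, with $0$ and $1$, form a finite partition. The errors $|E|$ total at most $2\theta$ on the kept intervals by (8), and at most $\theta$ on the others by (7). $\square$

**Proposition 5** *Let $A$ be maximal monotone of type (NI), and let $s$ be any selection of $A$. Let $(a,a^*)\in A$, $b\in\operatorname{dom}A$ and $\varepsilon>0$. There is a chain from $a$ to $b$, of length at most $\|b-a\|+\varepsilon$, along which $\operatorname{dist}(0,A(\cdot))$ is bounded, and whose sum $S$ is real and satisfies*
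$$S\ge\langle a^*,b-a\rangle-\varepsilon .$$
*If $A=\partial f$, the chain can be chosen so that also $S\ge f(b)-f(a)-\varepsilon$. If $s$ is tame or $\dim X<\infty$, it can moreover be taken finite.*

**Proof.** Choose any $b^*\in A(b)$, apply Lemmas 3 and 4 with $\varepsilon/2$, and use (3). Along the resulting chain, $\operatorname{dist}(0,A(\cdot))\le\|\gamma^*\|_\infty$. If $s$ is tame, then $s\circ\gamma$ is bounded, since the curve is a compact subset of the graph. The chain can then be taken finite.

It remains to find a finite chain when $\dim X<\infty$. In this case $\overline{\operatorname{dom}A}$ is convex and its relative interior lies in $\operatorname{dom}A$ ([11, Theorem 12.41]). Fix $c_0$ in this relative interior, and put $c=b+t(c_0-b)$ with $0<t<1$. The segments $[a,c]$ and $[c,b]$ lie in $\operatorname{dom}A$.

Consider any segment $[u,w]\subset\operatorname{dom}A$, and put $\varphi(r)=\langle s(u+r(w-u)),w-u\rangle$. The chain dividing the segment into $n$ equal steps has sum
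$$\frac1n\sum_{j=1}^n\varphi(j/n)-\frac{\varphi(1)-\varphi(0)}n .$$
The first term is at least $\langle u^*,w-u\rangle$ for every $u^*\in A(u)$, by monotonicity. If $A=\partial f$, it is also at least $f(w)-f(u)$. Apply this to $[a,c]$ and $[c,b]$, and note that, again by monotonicity,
$$\langle a^*,c-a\rangle+\langle s(c),b-c\rangle\ge\langle a^*,c-a\rangle+t\langle s(c_0),b-c_0\rangle .$$
As $t\to0$, the right-hand side tends to $\langle a^*,b-a\rangle$, and the total length tends to $\|b-a\|$. It suffices to take first $t$ small and then $n$ large. $\square$

## 4 Main results

### 4.1 Relative continuity at a point

A transfinite chain may pass through points of discontinuity of $f$ before it reaches its end. To isolate the behaviour at the endpoint, we call a chain of order $\alpha$ *regular* if
$$\sup_{\xi\le\beta}\operatorname{dist}(0,\partial f(x_\xi))<\infty\qquad\text{for every }\beta<\alpha .$$
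All chains of order at most $\omega$ are regular.

**Theorem 6** *Let $s$ be any selection of $\partial f$, and let $a\in\operatorname{dom}\partial f$, $z\in\overline{\operatorname{dom}f}$ and $\varepsilon\in(0,+\infty]$. Then $\bar f(z)-f(a)$ is the supremum of the sums of the regular chains from $a$ to $z$ of length at most $\|z-a\|+\varepsilon$. If $s$ is tame or $\dim X<\infty$, the supremum may be restricted to chains of order $\omega$.*

**Proof.** Take a regular chain of order $\alpha$ from $a$ to $z$. If $\tau<\alpha$ is a limit ordinal, regularity and the subgradient inequality give a constant $M$ with
$$f(x_\xi)\le f(x_\tau)+M\|x_\xi-x_\tau\|\qquad(\xi<\tau).$$
Since $f$ is lsc, $f(x_\xi)\to f(x_\tau)$. By (2), $S_\beta\le f(x_\beta)-f(a)$ for all $\beta<\alpha$. If $\alpha$ is a limit, it follows that $S_\alpha\le\bar f(z)-f(a)$. If $\alpha$ is a successor, one more subgradient inequality gives $S_\alpha\le f(z)-f(a)\le\bar f(z)-f(a)$.

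For the reverse inequality we concatenate chains, as in the proof of [1, Theorem 4]. Let $0<\theta<\varepsilon/4$ and $z_0=a$. By graphical density, there are $z_n\in\operatorname{dom}\partial f$, $n\ge1$, with $\|z_n-z\|\le\theta2^{-n}$ and $f(z_n)\to\bar f(z)$. For $n\ge0$, join $z_n$ to $z_{n+1}$ by a chain $C_n$ from Proposition 5, with tolerance $\theta2^{-n}$.

The chain formed by $C_0,C_1,\dots$ and $z$ has length at most $\|z-a\|+4\theta$, and its sum is at least $\bar f(z)-f(a)-2\theta$. It is regular, since for each $\beta$ below its order the points $x_\xi$, $\xi\le\beta$, come from finitely many $C_n$. If all the $C_n$ are finite, its order is $\omega$. Letting $\theta\to0$ completes the proof. $\square$

**Corollary 7** *Let $s$ be a selection of $\partial f$, let $x_0\in\operatorname{dom}\partial f$, and fix $\varepsilon>0$. The following are equivalent.*

*(i) $f|_{\operatorname{dom}\partial f}$ is continuous at $x_0$.*

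*(ii) Every regular cycle at $x_0$ of length at most $\varepsilon$ has nonpositive sum.*

*If $s$ is tame or $\dim X<\infty$, they are also equivalent to each of the following.*

*(iii) $s$ is σ-cyclically monotone at $x_0$.*

*(iv) Every cycle at $x_0$ of order $\omega$ and length at most $\varepsilon$ has nonpositive sum.*

*Under the same additional assumption, $f|_{\operatorname{dom}f}$ is continuous at a point $z\in\operatorname{dom}f$ if and only if $s$ is strongly cyclically monotone at $z$.*

**Proof.** By Theorem 6 with $a=z=x_0$, each of (i)–(iv) says that $\bar f(x_0)=f(x_0)$. By the same theorem, strong cyclic monotonicity at $z$ says that
$$\bar f(z)\le\sup_{\delta>0}\ \inf\{f(a):a\in\operatorname{dom}\partial f,\ \|a-z\|\le\delta\}.$$
The right-hand side equals $f(z)$, by lower semicontinuity and graphical density. $\square$

**Remark.** If $\partial f$ is σ-cyclically (or strongly cyclically) monotone at a point, then so is a selection of least norm. Corollary 7 therefore contains the implications from monotonicity to continuity in Theorems 4 and 8 of [1]. The opposite implications there follow by adding subgradient inequalities.

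### 4.2 Existence of a relatively continuous potential

In the global statement no function is given, and no regularity is imposed on the cycles. Conditions (ii) and (iii) below involve only the map $s$.

**Theorem 8** *Let $A$ be a maximal monotone operator of type (NI) on a Banach space $X$, and let $s$ be any selection of $A$. The following are equivalent.*

*(i) $A=\partial f$ for a proper lsc convex function $f$ such that $f|_{\operatorname{dom}\partial f}$ is continuous.*

*(ii) $s$ is $\alpha$-cyclically monotone for every countable ordinal $\alpha$.*

*If $s$ is tame (in particular, if it is a selection of least norm), or if $\dim X<\infty$, they are also equivalent to*

*(iii) $s$ is σ-cyclically monotone.*

**Proof.** (i) implies (ii). By continuity, (2) applies to every cycle, and gives $S_\alpha\le0$. Clearly (ii) implies (iii).

(ii) implies (i). Let $(a_i,a_i^*)\in A$ for $0\le i\le n$, put $a_{n+1}=a_0$, and let $\varepsilon>0$. Join each $a_i$ to $a_{i+1}$ by the chain that Proposition 5 provides for $(a_i,a_i^*)$. These chains form a cycle, whose sum is nonpositive by (ii). Hence
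$$\sum_{i=0}^n\langle a_i^*,a_{i+1}-a_i\rangle\le(n+1)\varepsilon .$$
So $A$ is cyclically monotone. By Rockafellar's theorem ([10]), $A\subset\partial f$ for some proper lsc convex $f$, and maximality gives $A=\partial f$. By Corollary 7, $f|_{\operatorname{dom}\partial f}$ is continuous at every point.

(iii) implies (i), under the additional assumption. The chains just used can now be taken finite, so again $A=\partial f$. Continuity follows from condition (iii) of Corollary 7. $\square$

### 4.3 Classification of the orders of cyclic monotonicity

We now show that in infinite dimensions the ordinals in Theorem 8(ii) cannot be bounded, even when $A$ is known to be a subdifferential.

**Theorem 9** *On every infinite-dimensional Banach space there is a proper lsc convex function $f$, with compact domain and with $f|_{\operatorname{dom}\partial f}$ discontinuous, that has the following property. For every countable ordinal $\beta\ge1$, some selection of $\partial f$ is $\alpha$-cyclically monotone if and only if $\alpha<\omega^\beta$.*

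**Proof.** *Step 1: the function.* Choose a biorthogonal sequence $(e_n,e_n^*)_{n\ge0}$ in $X\times X^*$ with $\|e_n\|=1$. Let $U=\{u\in L^\infty[0,1]:0\le u\le1\}$ and
$$Vu=\sum_{n\ge0}\frac1{n!}\Big(\int_0^1t^nu(t)\,dt\Big)e_n .$$
The series converges uniformly on $U$, so $V$ is weak\*-to-norm continuous there. It is injective, because a bounded function on $[0,1]$ is determined by its moments. Thus $V$ is an affine homeomorphism of the weak\* compact set $U$ onto a compact convex set $K\subset X$. For $x^*\in X^*$,
$$\langle x^*,Vu\rangle=\int_0^1\widehat{x^*}(t)u(t)\,dt,\qquad\text{where }\ \widehat{x^*}(t)=\sum_{n\ge0}\langle x^*,e_n\rangle\frac{t^n}{n!}.$$
Each $\widehat{x^*}$ is an entire function, and every real polynomial has this form.

Define
$$g(Vu)=\int_0^1\frac{u(t)}{1+t}\,dt\quad(u\in U),\qquad g=+\infty\text{ outside }K.$$
This function is lsc and convex, and $g|_K$ is continuous. Write $m=e_0^*$ and $\ell=e_1^*$, so that $m(Vu)=\int u$ and $\ell(Vu)=\int tu$. Let $h=m^2/(2\ell)$ where $\ell>0$, let $h=0$ where $m=\ell=0$, and let $h=+\infty$ elsewhere. This is the lsc convex function of [9, page 83], composed with a linear map. Put
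$$f=g+h,\qquad D=\operatorname{dom}\partial f .$$

Among the functions in $U$ with integral $r$, the indicator $1_{[0,r]}$ minimizes $\int tu$. Hence $\ell\ge m^2/2>0$ on $K\setminus\{0\}$. It follows that $\operatorname{dom}f=K$, that $0\le f\le2$ on $K$, and that $f|_K$ is continuous away from $0$. Also $f(0)=0$, so $0\in D$. At a point $x\in K\setminus\{0\}$ the function $h$ is differentiable, and therefore
$$\partial f(x)=h'(x)+\partial g(x).$$
Moreover, $y^*\in\partial g(Vu)$ if and only if $u$ maximizes $\int qu$ over $U$, where
$$q(t)=\widehat{y^*}(t)-\frac1{1+t}. \tag{9}$$

For $0<r\le1$ put
$$w(r)=V1_{[0,r]},\qquad w^*(r)=h'(w(r))+\Big(\frac1{1+r}+r\Big)m-\ell .$$
For $y^*=w^*(r)-h'(w(r))$, the function (9) equals
$$(r-t)\Big(1-\frac1{(1+r)(1+t)}\Big),$$
which has the sign of $r-t$. Hence $w^*(r)\in\partial f(w(r))$. On $(0,1]$ the map $w$ is $C^1$ and $w^*$ is continuous. As $r\to0$, we have $w(r)\to0$, while $f(w(r))=1+\log(1+r)\to1$. So $f|_D$ is discontinuous at $0$.

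Let $s_0$ be a selection of $\partial f$ of least norm. It is cyclically monotone, but it is not σ-cyclically monotone, by Corollary 7. This settles the case $\beta=1$.

*Step 2: every $x\in D\setminus\{0\}$ is an exposed point of $K$.* Write $x=Vu$, take $y^*\in\partial g(x)$, and let $q$ be as in (9). The entire function $(1+t)q(t)$ has the value $-1$ at $t=-1$. So $q$ has finitely many zeros in $[0,1]$, and $u=1_{\{q>0\}}$ almost everywhere. Choose $n_x^*\in X^*$ such that $\widehat{n_x^*}$ is a polynomial with the same sign as $q$ at all but finitely many points of $[0,1]$. Then $n_x^*$ attains its maximum over $K$ only at $x$.

*Step 3: the selection.* Let $\beta\ge2$, and write $\omega^\beta=\omega\cdot\kappa$, where $\kappa=\omega^{\beta'}$ and $1+\beta'=\beta$. Then $\kappa$ is a countable limit ordinal, and each of its nonempty final segments has order type $\kappa$. Choose positive numbers $\pi_\nu$, $\nu<\kappa$, with sum $1$, and put
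$$r_\nu=\sum_{\nu\le\zeta<\kappa}\pi_\zeta\qquad(\nu\le\kappa).$$
This family decreases strictly from $1$ to $0$ and is continuous at limit ordinals. The intervals $(r_{\nu+1},r_\nu]$ partition $(0,1]$. For $r\in(r_{\nu+1},r_\nu]$, write $r^-=r_{\nu+1}$.

By Proposition 5, there is a finite chain $C_0$ from $0$ to $w(1)$ whose sum with respect to $s_0$ is at least $f(w(1))-1/4$. Let $F$ be the set of its nonzero points, and put $s=s_0$ on $F\cup\{0\}$. At every other $x\in D$ we choose $s(x)\in\partial f(x)$ so that
$$f(y)-f(x)-\langle s(x),y-x\rangle\ge1\qquad\text{whenever }y\in K\text{ and }m(y)\le m(x)^- . \tag{10}$$
This is possible. The points $y$ in question form a compact set not containing $x$, so on this set $\langle n_x^*,x-y\rangle\ge c$ for some $c>0$. For any $x^*\in\partial f(x)$, the functional $x^*+n_x^*/c$ belongs to $\partial f(x)$ and satisfies (10).

At the points $w(r)\notin F$ we make the particular choice
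$$s(w(r))=w^*(r)+\frac{2}{(r-r^-)^2}\,(rm-\ell).$$
It is a subgradient satisfying (10), since $\langle rm-\ell,w(r)-y\rangle\ge(r-m(y))^2/2$ for all $y\in K$. With this choice, $s\circ w$ is bounded on compact subintervals of each $(r_{\nu+1},r_\nu]$.

*Step 4: cycles of order $\alpha<\omega\cdot\kappa$ have nonpositive sum.* We show by induction that (2) holds at every index of such a cycle. Only a limit ordinal $\tau\le\alpha$ with $f(x_\xi)\not\to f(x_\tau)$ needs attention. In that case $x_\tau=0$, and $x_\xi\ne0$ for cofinally many $\xi<\tau$. We claim that $\sum_{\xi<\tau}\Lambda_\xi=+\infty$. Since $f$ is bounded on $K$, both sides of (2) at $\tau$ are then equal to $-\infty$.

Suppose that the series converges. Then there is $\xi_0<\tau$ with $x_{\xi_0}\ne0$ such that $\Lambda_\xi<1$ and $x_\xi\notin F$ whenever $\xi_0\le\xi<\tau$. For each $\nu<\kappa$ with $r_\nu<m(x_{\xi_0})$, let $\zeta_\nu$ be the first index in $(\xi_0,\tau]$ at which $m(x_{\zeta_\nu})\le r_\nu$.

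If $\zeta_\nu=\xi+1$, then $m(x_\xi)>r_\nu$. Hence $m(x_{\xi+1})\le r_\nu\le m(x_\xi)^-$, and (10) gives $\Lambda_\xi\ge1$, which is excluded. So $\zeta_\nu$ is a limit ordinal, and by continuity $m(x_{\zeta_\nu})=r_\nu$.

Consequently $\nu\mapsto\zeta_\nu$ is strictly increasing. It is defined on a nonempty final segment of $\kappa$, so there is a set of limit ordinals of order type $\kappa$ in $[0,\alpha]$. Limit ordinals have the form $\omega\cdot\mu$, and therefore $\alpha\ge\omega\cdot\kappa$. This contradiction proves the claim. Now (2) gives $S_\alpha\le0$.

*Step 5: a cycle of order $\omega\cdot\kappa$ with positive sum.* Divide each $(r_{\nu+1},r_\nu]$ into a sequence of adjacent compact intervals whose endpoints decrease from $r_\nu$ to $r_{\nu+1}$. On each of these intervals, $(w,w^*)$ traversed downwards is an admissible curve after an affine change of parameter, and $s\circ w$ is bounded. By Lemma 4 and (3), the curve carries a finite chain with arbitrarily small total loss. There are countably many intervals, so we can make all the losses add up to at most $1/4$.

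Arrange these finite chains by decreasing parameter, and append the point $0$. We obtain a chain of order $\omega\cdot\kappa$ from $w(1)$ to $0$, whose point of index $\omega\cdot\nu$ is $w(r_\nu)$ for $\nu<\kappa$. Formula (2) applies at all indices below $\omega\cdot\kappa$, and $f\circ w\ge1$. The sum of this chain is therefore at least $1-f(w(1))-1/4$. Placing the finite chain $C_0$ in front of it gives a cycle at $0$ of order $\omega\cdot\kappa=\omega^\beta$, with sum at least $1/2$. $\square$

**Corollary 10** *For a Banach space $X$, the following are equivalent.*

*(i) $\dim X<\infty$.*

*(ii) For every proper lsc convex $f$ on $X$, if $\partial f$ has a σ-cyclically monotone selection, then $f|_{\operatorname{dom}\partial f}$ is continuous.*

*(iii) There is a countable ordinal $\alpha$ for which (ii) holds with $\alpha$-cyclic monotonicity in place of σ-cyclic monotonicity.*

**Proof.** Corollary 7 shows that (i) implies (ii). Taking $\alpha=\omega$, we see that (ii) implies (iii). Theorem 9, with $\omega^\beta>\alpha$, shows that (iii) implies (i). $\square$

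To summarize, let $s$ be a selection of a maximal monotone operator $A$ of type (NI), and fix a countable ordinal $\alpha_0\ge\omega^2$. Then
$$
\begin{array}{ccc}
s\text{ is }\alpha\text{-cyclically monotone for all countable }\alpha&\iff&A=\partial f\text{ with }f|_{\operatorname{dom}\partial f}\text{ continuous}\\
\Downarrow&&\\
s\text{ is }\alpha_0\text{-cyclically monotone}&&\\
\Downarrow&&\\
s\text{ is }\sigma\text{-cyclically monotone}&&
\end{array}
$$
Both vertical arrows are equivalences if $s$ is tame or $\dim X<\infty$. For general selections, neither can be reversed in any infinite-dimensional Banach space.

## References

[1] J. Benoist and A. Daniilidis, 'Dual characterizations of relative continuity of convex functions', *J. Aust. Math. Soc.* **70** (2001), 211–223.

[2] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert* (North-Holland, Amsterdam, 1973).

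[3] A. Daniilidis, 'Subdifferentials of convex functions and sigma-cyclic monotonicity', *Bull. Austral. Math. Soc.* **61** (2000), 269–276.

[4] C. A. De Bernardi, 'Higher connectedness properties of support points and functionals of convex sets', *Canad. J. Math.* **65** (2013), 1236–1254.

[5] J.-P. Gossez, 'Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs', *J. Math. Anal. Appl.* **34** (1971), 371–395.

[6] H. Lebesgue, *Leçons sur l'intégration et la recherche des fonctions primitives*, 2nd Edition (Gauthier-Villars, Paris, 1928).

[7] M. Marques Alves and B. F. Svaiter, 'On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces', *J. Convex Anal.* **18** (2011), 209–226; arXiv:0805.4609.

[8] P. Pérez-Aros, D. Salas and E. Vilches, 'Determination of convex functions via subgradients of minimal norm', *Math. Program.* **190** (2021), 561–583.

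[9] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton NJ, 1970).

[10] R. T. Rockafellar, 'On the maximal monotonicity of subdifferential mappings', *Pacific J. Math.* **33** (1970), 209–216.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[12] S. Simons, 'Quasidense monotone multifunctions', *Set-Valued Var. Anal.* **26** (2018), 5–26; arXiv:1612.02500.

[13] L. Thibault and D. Zagrodny, 'Determining functions by slopes', *Commun. Contemp. Math.* **25** (2023), 2250014.

[14] L. Veselý, 'A parametric smooth variational principle and support properties of convex sets and functions', *J. Math. Anal. Appl.* **350** (2009), 550–561.
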